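# Convex Semialgebraic Sets Whose Split Cuts All Have Conic Form

Claude

*Autonomous unpublished manuscript*

## Abstract

For a polyhedron, and for a set given by one conic quadratic inequality, the convex hull of a split disjunction can be described by adding linear or conic quadratic inequalities in the original variables. We prove a converse. Let $K\subseteq\mathbb R^n$, $n\ge3$, be a closed convex semialgebraic set that has interior points and contains no line. If every split hull of $K$ is the intersection of $K$ with a spectrahedron, or merely with a rigidly convex set, then $K$ is a polyhedron or is given by one conic quadratic inequality. For bounded $K$ the same conclusion holds if the hulls are obtained by adding a bounded number of polynomial inequalities of bounded degree. For products of half-lines, Lorentz cones and real semidefinite cones we determine which splits have a polynomial cut, among those that cut off the apex and leave interior points on both sides.

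## 1 Introduction

Consider a mixed integer set $\{x\in\mathbb R^n: Ax-d\in K,\ x_j\in\mathbb Z \text{ for } j\in I\}$, where $K$ is closed and convex and $A$ is non-singular. The substitution $y=Ax-d$ turns a split disjunction into a disjunction $\delta^Ty\le r_1\vee\delta^Ty\ge r_2$ with $\delta\ne0$ and $r_1<r_2$. Every rational disjunction of this kind occurs for some rational $A$ and $d$. We call any real triple $\sigma=(\delta,r_1,r_2)$ with $\delta\neq 0$ and $r_1<r_2$ a *split*, and we study its hull

$$K^\sigma:=\operatorname{conv}\{x\in K:\ \delta^Tx\le r_1\ \text{ or }\ \delta^Tx\ge r_2\}.\tag{1}$$

When $K$ is an orthant, Balas' intersection cut [2] describes (1) with one additional linear inequality. Andersen and Jensen [1] showed that one additional conic quadratic inequality suffices for the Lorentz cone $L^n=\{x: x_n\ge\|(x_1,\dots,x_{n-1})\|\}$. Such cuts need no new variables, and they are constraints of a type that the solver already handles.

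Much work has gone into finding further sets with cuts of this kind. Dadush, Dey and Vielma [7] treated ellipsoids. Modaresi, Kılınç and Vielma [11] treated other conic quadratic sets and elementary splits of $p$-order cones. Belotti et al. [3] showed that a cone through the two sections gives the hull when it exists, and constructed it for sections of $L^n$. More general disjunctions and non-convex quadratic constraints were studied in [6, 10, 18]. Yıldız and Kılınç-Karzan [19] derived convex inequalities for the semidefinite cone, with conic forms for special disjunctions. Beyond polyhedra, the conic formulas that cover all splits concern a single conic quadratic constraint. We show that this restriction is unavoidable.

Call $K$ *regular* if it is closed and convex, has interior points and contains no line. Call $\sigma$ *proper* if both hyperplanes $H_k:=\{x:\delta^Tx=r_k\}$ meet $\operatorname{int}K$. A *conic quadratic set* is a set $\{x:Ax-d\in L^m\}$ with any real $A$ and $d$ and any $m$. Our results are as follows, where $K\subseteq\mathbb R^n$ is regular and semialgebraic and $n\ge3$.

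- (Conic cuts, Theorem 6.1). Suppose that for each proper split, $K^\sigma$ is obtained from $K$ by adding finitely many conic quadratic, semidefinite or hyperbolic constraints, of any size. Then $K$ is a polyhedron or a conic quadratic set. In particular, polyhedral cones and linear images of $L^n$ are the only such cones.

- (Polynomial cuts, Theorem 4.4). Suppose $K$ has infinitely many extreme points. If there is an $N$ such that for each proper split, $K^\sigma$ is obtained by adding at most $N$ polynomial inequalities of degree at most $N$, then $K$ is bounded by an ellipsoid, a paraboloid or a sheet of a hyperboloid.

- (Standard cones, Theorem 7.1). Let $K$ be a product of half-lines, Lorentz cones and real semidefinite cones, and let $\sigma$ be proper with $r_1<0<r_2$. Finitely many polynomial inequalities describe $K^\sigma$ if and only if no block of $\delta$ is indefinite or $\delta$ has rank two. The cut is linear in the first case and is the cut of [1] in the remaining case.

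Conic split cuts therefore fail to exist in general for a product of two Lorentz cones of dimension at least three, and for the cone of $3\times3$ semidefinite matrices. For $n\ge3$ they also fail for a half-ball, and for an ellipsoid to which one proper split has already been applied.

The results concern descriptions in the original variables by inequalities valid on all of $K^\sigma$. They do not exclude extended formulations, or inequalities involving square roots or eigenvalues such as those in [10, 19]. The first two results quantify over all splits, and not over the integer splits of one fixed instance. The assumption $n\ge3$ is needed, since in the plane two linear inequalities always suffice.

The closest negative result we know is due to Nash, Pir, Sottile and Ying [12]: the convex hull of two non-coplanar circles in $\mathbb R^3$ is a spectrahedron only when the circles lie on a quadratic cone. Classical characterizations of quadrics by homothetic sections (see [17]) correspond to assuming that the new boundary is a cone. We assume nothing about its shape. Like [1], which builds on Ranestad and Sturmfels [14], we study the algebraic hypersurface that contains the new boundary. We show that for a suitable split it re-enters the hull or has a singularity that a hyperbolic hypersurface cannot have.

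Sect. 2 sets up the obstructions and gives two small sets without polynomial cuts. In Sect. 3 we reduce to these two sets whenever $K$ has a curved edge of any dimension. Sect. 4 treats positively curved parts of the boundary, and Sect. 5 treats cones. The classification is completed in Sect. 6, and Sect. 7 covers the standard cones. Two routine proofs are placed in the appendix.

## 2 Reduction by limits and retractions

Throughout, $K$ is regular, $\sigma$ is proper, $C:=K^\sigma$, and $\Sigma:=\partial C\cap\operatorname{int}K$ is the new part of the boundary. We write $Z(f)$ for the real zero set of a polynomial $f$.

We use standard facts on semialgebraic sets [5], including that $\dim (Z(f)\cap Z(g))\le n-2$ for coprime $f,g$. Sets converge in the Painlevé–Kuratowski sense. If convex sets $K_j$ converge to $K$, then each compact subset of $\operatorname{int}K$ lies in $\operatorname{int}K_j$ for large $j$ [16, Ch. 4].

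A real form $P$ on $\mathbb R^{n+1}$ is *hyperbolic* with respect to $E$ if $P(E)>0$ and $t\mapsto P(X-tE)$ has only real roots for all real $X$. The component $\Lambda$ of $E$ in $\{P\ne0\}$ is then a convex cone, and $P$ has no zero in $\mathbb R^{n+1}+i\Lambda$ [8]. Moreover, $\overline\Lambda$ is the set where the directional derivatives $D_E^jP$, $0\le j<\deg P$, are non-negative [15].

If $\Lambda$ meets the hyperplane $x_0=1$, the set $\{x:(1,x)\in\overline\Lambda\}$ is called *rigidly convex*. Spectrahedra with interior points are rigidly convex [9], and so are finite intersections of rigidly convex sets with a common interior point. We say that $\sigma$ has a *hyperbolic cut* if $C=K\cap R$ for a rigidly convex set $R$.

**Definition 2.1** For $N\ge1$ we consider two conditions on $(K,\sigma)$.

- $(\mathrm P_N)$ There are non-zero polynomials $p_1,\dots,p_N$ of degree at most $N$ that are non-negative on $C$, and $C$ contains every point of $\operatorname{int}K$ at which they are all positive.
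- $(\mathrm H_N)$ There is a real form $P$ of degree $N$ with $P(1,x)=0$ on $\Sigma$ and with no zero in $\mathbb R^{n+1}+i\Gamma$, where $\Gamma:=\{t(1,x):t>0,\ x\in\operatorname{int}C\}$.

We let $\mathcal P_N$ and $\mathcal H_N$ be the classes of regular sets for which the respective condition holds for every proper split.

Both classes are invariant under affine isomorphisms. If $C$ is obtained from $K$ by adding at most $N$ inequalities $p_i\ge0$ of degree at most $N$, then $(\mathrm P_N)$ holds.

**Lemma 2.2** *The set $C$ is closed. Suppose regular sets $K_j$ converge to $K$ and $\sigma_j\to\sigma$. Then $\sigma_j$ is proper for $K_j$ for large $j$, and $C_j:=K_j^{\sigma_j}$ converges to $C$. If all $(K_j,\sigma_j)$ satisfy $(\mathrm P_N)$, or all satisfy $(\mathrm H_N)$, then so does $(K,\sigma)$.*

*Proof.* Properness is clear. Each of the two parts of $K$ in (1) is the closure of its interior, so $C\subseteq\liminf C_j$.

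Let $x_j\in C_j$ converge to $x$ along a subsequence. Then $x\in K$, and to show $x\in C$ we may assume $r_1<\delta^Tx<r_2$. Write $x_j=\lambda_ja_j+(1-\lambda_j)b_j$ with $a_j,b_j\in K_j$ on the two hyperplanes of $\sigma_j$. The $\lambda_j$ converge to a number in $(0,1)$. If $a_j$ were unbounded, then $a_j$ and $b_j$ would escape in opposite directions and $K$ would contain a line. So both sequences are bounded and $x\in C$. Constant sequences show that $C$ is closed.

Now normalize the coefficients of the polynomials and pass to a convergent subsequence. For $(\mathrm P_N)$, the limits are non-zero and non-negative on $C$. If they are all positive at $x\in\operatorname{int}K$, then $x\in C_j$ for large $j$, so $x\in C$.

For $(\mathrm H_N)$, the limit has no zero in $\mathbb R^{n+1}+i\Gamma$ by Hurwitz's theorem. It vanishes on $\Sigma$, because each point of $\Sigma$ is a limit of points of $\partial C_j\cap\operatorname{int}K_j$. $\square$

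**Lemma 2.3** *If $(\mathrm H_N)$ holds, then $\sigma$ has a hyperbolic cut and $(\mathrm P_N)$ holds. If $K$ is semialgebraic, there is an $N$ such that every proper split with a hyperbolic cut satisfies $(\mathrm H_N)$.*

The proof is in the appendix.

A regular set $K'$ is a *retract* of $K$ if there are affine maps $\iota,\rho$ with $\iota(K')\subseteq K$, $\rho(K)\subseteq K'$ and $\rho\circ\iota=\mathrm{id}$.

**Lemma 2.4** *A retract of a set in $\mathcal P_N$ is in $\mathcal P_N$.*

*Proof.* Take a proper split of $K'$ with hull $C'$ and pull it back by $\rho$. This gives a proper split of $K$ with $\iota(C')\subseteq C$ and $\rho(C)\subseteq C'$.

Choose $x^*\in\operatorname{int}C$ at which no $p_i$ vanishes, and put $\iota_t:=(1-t)\iota+tx^*$. For $0<t\le1$ this map sends $K'$ into $\operatorname{int}K$ and $C'$ into $C$. The polynomials $p_i\circ\iota_t$ are non-zero at $t=1$, hence for all but finitely many $t$.

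Normalize them and take limits $p_i'$ along a sequence $t\to0$. These are non-negative on $C'$. If they are all positive at $x\in K'$, then $\iota_t(x)\in C$ for small $t$ in the sequence. Hence $\iota(x)\in C$ and $x\in C'$. $\square$

The next lemma is the usual sign-change obstruction for basic semialgebraic sets.

**Lemma 2.5** *Suppose $K$ is semialgebraic and $(\mathrm P_N)$ holds.*

*(i) If $f$ is irreducible and $\dim(Z(f)\cap\Sigma)=n-1$, then $\dim(Z(f)\cap\operatorname{int}C)\le n-2$. In particular $f$ does not take both signs on $C$.*

*(ii) Let $\mathcal A\subseteq\Sigma$ and $\mathcal B\subseteq\operatorname{int}C$ be non-empty immersed analytic hypersurfaces. Then some polynomial vanishes on a non-empty open part of $\mathcal A$ but not on all of $\mathcal B$.*

*Proof.* (i) Write $p_i=f^{k_i}g_i$ with $f\nmid g_i$, and choose $x\in Z(f)\cap\Sigma$ at which no $g_i$ vanishes. If all $k_i$ were even, then all $g_i(x)$ would be positive. So $C$ would contain a dense subset of a neighbourhood of $x$, which contradicts $x\in\partial C$. Hence some $k_i$ is odd.

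If $Z(f)\cap\operatorname{int}C$ had dimension $n-1$, it would contain a point with $g_i\ne0$ and $\nabla f\ne0$. Then $p_i$ would change sign there, which is impossible. Finally, a semialgebraic set of codimension two does not disconnect $\operatorname{int}C$.

(ii) The product of the $p_i$ vanishes on $\Sigma$. So one of its irreducible factors vanishes on an open part of $\mathcal A$. Apply (i). $\square$

We will construct $\mathcal A$ and $\mathcal B$ from segments.

**Lemma 2.6** *Let $a\in K\cap H_1$ and $b\in K\cap H_2$. If these two sections have a common non-zero outer normal at $a$ and $b$, taken modulo $\delta$, then the open segment $(a,b)$ lies in $\partial C$. Otherwise it lies in $\operatorname{int}C$.*

*Proof.* For $0<\lambda<1$, the section of $C$ through $\lambda a+(1-\lambda)b$ parallel to $H_1$ is $\lambda(K\cap H_1)+(1-\lambda)(K\cap H_2)$. Its normal cone at that point is the intersection of the two normal cones. Its relative interior lies in $\operatorname{int}C$. $\square$

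The two small sets are
$$M_3:=\{(y,z_1,z_2):z_1\ge y^2,\ z_2\ge0\},$$
$$M_4:=\{(y_0,y,z_1,z_2):y_0z_1\ge y^2,\ y_0,z_1,z_2\ge0\}.$$
The cone $M_4\cong L^3\times\mathbb R_+$ is the homogenization of $M_3$.

**Lemma 2.7** *Condition $(\mathrm P_N)$ fails for every $N$ in the following cases.*

*(i) $K=M_3$, $\delta^Tx=z_1+z_2$, $r_1=1$ and $r_2=4$.*

*(ii) $K=M_4$, $\delta^Tx=2y+z_2$ and $r_1<0<r_2$.*

*Proof.* (i) In the coordinates $(y,z_1)$ the two sections are $\{y^2\le z_1\le r_k\}$. At $a=(1,1,0)$ the first has the normal cone generated by $(2,-1)$ and $(0,1)$. At $b(\tau)=(\tau,\tau^2,4-\tau^2)$, $0<\tau<2$, the second has the single normal $(2\tau,-1)$.

By Lemma 2.6, the segment $(a,b(\tau))$ lies in $\Sigma$ for $\tau>1$ and in $\operatorname{int}C$ for $\tau<1$. These segments form a connected analytic surface, so the conclusion of Lemma 2.5(ii) fails.

(ii) Put $s:=\sqrt{y_0z_1}$ and $\varphi:=(s+y+z_2)/r_2+(s-y)/|r_1|$. The function $\varphi$ is concave and is at least $1$ on both parts of $K$.

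An interior point $x$ of $K$ equals $x'+x''$, where
$$x'=\theta(y_0,s,z_1,0)+(0,0,0,z_2),\qquad x''=(1-\theta)(y_0,-s,z_1,0),\qquad\theta=\frac{s+y}{2s}.$$
Here $\delta^Tx'=s+y+z_2>0$ and $\delta^Tx''=y-s<0$. So $x/\varphi(x)$ is a convex combination of points of $K\cap H_1$ and $K\cap H_2$. It follows that $C=\{x\in K:\varphi(x)\ge1\}$.

Write $\varphi\ge1$ as $s\ge\ell(y,z_2)$, with $\ell$ affine and not constant in $z_2$. The irreducible polynomial $y_0z_1-\ell^2$ vanishes on $\Sigma\neq\emptyset$. For large $t$ it is positive at $(t,0,t,0)\in C$ and negative at $(0,0,0,t)\in C$. So the conclusion of Lemma 2.5(i) fails. $\square$

## 3 Cells of the support function

Let $\Omega\subseteq\mathbb R^m$ be regular and semialgebraic, with support function $h(w):=\sup_{x\in\Omega}w^Tx$. Put $D_\Omega:=\operatorname{int}(\operatorname{dom}h)\setminus\{0\}$.

Since $h$ is semialgebraic, $D_\Omega$ contains finitely many disjoint connected open semialgebraic cones with dense union, on each of which $h$ is analytic with a Hessian of constant rank. We call them *cells*. For $w$ in a cell $U$, the unique maximizer of $w^Tx$ over $\Omega$ is $\nabla h(w)$. The *rank* of $U$ is the rank of the Hessian. It equals $\dim\nabla h(U)$ and is at most $m-1$.

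A cell of rank $0$ gives a point whose normal cone is full-dimensional. If all cells have rank $0$ and $V$ is the finite set of these points, then comparing support functions gives
$$\Omega=\operatorname{conv}V+\operatorname{rec}\Omega.\tag{2}$$
A cell $U$ of rank $m-1$ gives an open subset $\nabla h(U)$ of $\partial\Omega$ that is a connected analytic hypersurface with definite second fundamental form. We call it a *curved piece*.

We now exclude all other ranks. The rescaling in the proof follows an idea of Benzécri [4]. Let $\widehat\Omega$ be the closed cone generated by $\{1\}\times\Omega$.

**Proposition 3.1** *If $\Omega$ has a cell of rank $k$ with $1\le k\le m-2$, then neither $\Omega$ nor $\widehat\Omega$ belongs to any $\mathcal P_N$.*

*Proof.* We obtain $M_3$ from $\Omega$ by affine isomorphisms, limits and a retraction. These operations carry over to homogenizations, so they also produce $M_4$ from $\widehat\Omega$. Lemmas 2.2, 2.4 and 2.7 then give the claim.

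*Step 1: a quadratic model.* Choose an open part of the cell whose image under $\nabla h$ is an embedded analytic $k$-manifold $M$. For $x\in M$, the normal cone $\mathcal N(x)$ of $\Omega$ is orthogonal to $T_xM$ and contains an $(m-k)$-dimensional fibre of $\nabla h$. So it spans $(T_xM)^\perp$. The map $\mathcal N$ has closed graph and is therefore continuous relative to $M$ at some point [16, Theorem 5.55].

Take this point as the origin. Choose coordinates $(y,z)\in\mathbb R^k\times\mathbb R^{m-k}$ in which $M$ is locally the graph of $\psi(y)=\Theta(y)+O(|y|^3)$, where $\Theta$ is a vector of quadratic forms. The tangent cone of $\Omega$ at $0$ is $\mathbb R^k\times T$ for a regular cone $T$, and $\Theta(y)\in T$.

Let $w$ in the cell satisfy $\nabla h(w)=0$. Then $h(w+u)\le c|u|^2$ for small $u$ and some $c>0$. Taking $u=x/(2c)$ gives $w^Tx\le-|x|^2/(4c)$ for $x\in\Omega$ near $0$. Hence $\Theta(y)\ne0$ for $y\ne0$.

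We claim that, as $t\to0$, the sets $\Omega_t:=\{(y,z):(ty,t^2z)\in\Omega\}$ converge to
$$\Omega(T,\Theta):=\{(y,z):z-\Theta(y)\in T\}.$$
Suppose $(y_t,z_t)\in\Omega_t$ converges to $(y,z)$, and let $\zeta\in T^*$. By continuity there are $w_t\in\mathcal N(ty_t,\psi(ty_t))$ with $w_t\to(0,-\zeta)$. Dividing $w_t^T(0,\,t^2z_t-\psi(ty_t))\le0$ by $t^2$ gives $\zeta^T(z-\Theta(y))\ge0$ in the limit.

Conversely, let $e\in\operatorname{int}T$. Then $(0,\tau e)\in\operatorname{int}\Omega$ for some $\tau>0$. By convexity $(ty,\psi(ty)+t^2e)\in\Omega$ for small $t$. This proves the claim. The limit is regular, since $T$ is regular and $\Theta(y)\in T\setminus\{0\}$ for $y\neq0$.

*Step 2: moving a value of $\Theta$ to the boundary.* We arrange that $\Theta(v)\in\partial T$ for some $v\ne0$. Fix $v\neq0$ and suppose $\Theta(v)\in\operatorname{int}T$. Identify $T$ with $\widehat B$ for a convex body $B$ of dimension $m-k-1\ge1$, so that $\Theta(v)$ corresponds to a point $\beta\in\operatorname{int}B$.

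Let $\lambda$ be a non-constant affine function with minimum $0$ on $B$. By John's theorem there are affine isomorphisms $A_j$ such that $A_j(B\cap\{\lambda\le1/j\})$ lies between the balls of radii $1$ and $m$ about $0$. Along a subsequence, $A_jB\to B'$ and $j\lambda\circ A_j^{-1}\to\lambda'$, where $\lambda'$ is affine and not constant.

We have $\lambda'\ge0$ on $B'$, and $B'\cap\{\lambda'<1\}$ is bounded with non-empty interior. So $B'$ is regular. Also $|A_j\beta|\to\infty$, because $j\lambda(\beta)\to\infty$. Homogenizing and passing to a subsequence gives linear isomorphisms $G_j$ such that $G_jT\to T':=\widehat{B'}$ and the rays through $G_j\Theta(v)$ converge to a ray of $\partial T'$.

Fix $w\in\operatorname{int}T'^*$. For large $j$, a linear change of $y$ turns $G_j\Theta$ into a map $\Theta_j$ with $w^T\Theta_j(y)=|y|^2$. These maps are bounded, so we may assume $\Theta_j\to\Theta'$. The sets $\Omega(G_jT,\Theta_j)$ are affine images of $\Omega(T,\Theta)$ and converge to the regular set $\Omega(T',\Theta')$. By construction $\Theta'(v')\in\partial T'$ for some unit vector $v'$.

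*Step 3: the retraction.* Now let $0\ne\Theta(v)\in\partial T$. Choose $w\in\operatorname{int}T^*$ with $w^T\Theta(v)=1$, and $0\ne\zeta_2\in T^*$ with $\zeta_2^T\Theta(v)=0$. Scale $\zeta_2$ so that its maximum on $\{z\in T:w^Tz=1\}$ is $1$, and let $e$ attain it. Then $\zeta_1:=w-\zeta_2\in T^*$.

Let $b$ be the positive semidefinite bilinear form with $b(y,y)=\zeta_1^T\Theta(y)$, so $b(v,v)=1$. Define
$$\iota(y,z_1,z_2):=(yv,\ z_1\Theta(v)+z_2e),\qquad\rho(y,z):=(b(v,y),\ \zeta_1^Tz,\ \zeta_2^Tz).$$
Then $\rho\circ\iota=\mathrm{id}$ and $\iota(M_3)\subseteq\Omega(T,\Theta)$. On $\Omega(T,\Theta)$ we have $\zeta_1^Tz\ge b(y,y)\ge b(v,y)^2$ and $\zeta_2^Tz\ge0$. So $M_3$ is a retract. $\square$

## 4 Curved pieces of the boundary

In this section $K\subseteq\mathbb R^n$ is regular and semialgebraic and $n\ge3$.

We use the theorem of Maschke, Pick and Berwald [13, Ch. II]: a connected non-degenerate hypersurface in $\mathbb R^n$, $n\ge3$, whose Fubini–Pick cubic form vanishes identically lies on a quadric. For a graph $z=\frac12|y|^2+c(y)+O(|y|^4)$ with $c$ cubic, this form vanishes at $0$ exactly when $|y|^2$ divides $c$.

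The new boundary consists of segments joining points of the two sections with equal normals. We show that a non-zero cubic form connects these, through complex points, to segments joining points with opposite normals.

**Proposition 4.1** *If a curved piece of $K$ lies on no quadric, then there is a proper split for which $(\mathrm P_N)$ fails for every $N$.*

*Proof.* At a suitable point there are affine coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ in which $K$ is locally given by
$$z\ge F(y)=\tfrac12|y|^2+c(y)+O(|y|^4),$$
where $|y|^2\nmid c$. Since $n-1\ge2$, there is $\omega\in\mathbb C^{n-1}$ with $\omega^T\omega=0$, $\omega^T\bar\omega=1$ and $\gamma:=2c(\omega)\ne0$.

Let $y(u)$ be the local inverse of $\nabla F$, and put
$$s(u):=F(y(u))=\tfrac12u^Tu-2c(u)+O(|u|^4),\qquad a(u):=(y(u),s(u)).$$
These maps are holomorphic near $0\in\mathbb C^{n-1}$. For small $\varepsilon>0$ take the split $z\le\varepsilon^3\vee z\ge4\varepsilon^3$. Let $W$ be the complex manifold of solutions $(u,k)$ of
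$$s(u)=\varepsilon^3,\qquad s(ku)=4\varepsilon^3\tag{3}$$
at which the two equations have independent differentials. Here $k$ ranges over a large disc and $u$ over a small ball. Define $\Phi(u,k,\lambda):=(1-\lambda)a(u)+\lambda a(ku)$.

Each real $u$ with $s(u)=\varepsilon^3$ gives real points of $W$ with $k$ near $2$ and with $k$ near $-2$. The sections have outer normals $u$ at $a(u)$ and $ku$ at $a(ku)$. By Lemma 2.6, for $0<\lambda<1$ the map $\Phi$ sends points of the first kind into $\Sigma$ and points of the second kind into $\operatorname{int}C$. For small $\lambda$ both images are immersed hypersurfaces.

It suffices to show that one point of each kind lies in the same component of $W$. Indeed, a holomorphic function on a component of $W\times\mathbb C$ that vanishes on a non-empty open set of real points vanishes identically. The conclusion of Lemma 2.5(ii) then fails.

Restrict (3) to the plane spanned by $\omega$ and $\bar\omega$, with coordinates $(\tau,\beta)$ given by
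$$u=\varepsilon\tau\,\omega+\frac{\varepsilon^2\beta}{\tau}\,\bar\omega,\qquad\tfrac12\sqrt\varepsilon<|\tau|<R,$$
where $R$ is a large constant. We have $\frac12u^Tu=\varepsilon^3\beta$. For bounded $\beta$, the cubic monomials involving the second coefficient are $O(\varepsilon^4)$. So (3) becomes
$$\beta-\gamma\tau^3=1+O(\varepsilon),\qquad k^2\beta-\gamma k^3\tau^3=4+O(\varepsilon).\tag{4}$$
The errors are holomorphic, and uniform on the annulus for bounded $\beta$ and $k$. By Cauchy's estimates their derivatives in $\beta$ and $k$ are $O(\varepsilon)$. So are their derivatives in $\tau$ on compact subsets of $0<|\tau|<R$.

Without the errors, (4) has at $\tau=0$ the solutions $(\beta,k)=(1,\pm2)$, and its Jacobian in $(\beta,k)$ is invertible there. So there is $\eta>0$ such that, for all small $\varepsilon$, system (4) has a unique solution near each of $(1,\pm2)$ whenever $\frac12\sqrt\varepsilon<|\tau|<\eta$. These solutions form two connected subsets $W_+$ and $W_-$ of $W$. They contain real points of the two kinds: if $u$ is the positive multiple of $\omega+\bar\omega$ with $s(u)=\varepsilon^3$, then $\tau/\sqrt\varepsilon\to1$ and $\beta\to1$.

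For $k\ne0,1$, the system without errors reads
$$\gamma\tau^3=\frac{4-k^2}{k^2(1-k)},\qquad\beta=1+\gamma\tau^3.$$
Take a path in $\mathbb C\setminus\{0,1,\pm2\}$ from a point close to $2$ to a point close to $-2$, and lift it to this curve. At both ends $0<|\tau|<\eta/2$. Along the lift, the Jacobian determinant in $(\beta,\tau)$ is $3\gamma\tau^2k^2(1-k)\ne0$.

By the implicit function theorem this compact path persists in (4) for small $\varepsilon$, provided $R$ and the bounds on $\beta$ and $k$ were chosen large enough. It joins $W_+$ to $W_-$ within $W$. $\square$

A *quadric region* is a set $Q=\{x:(1,x)\in L\}$ with interior points, where $L$ is the image of $L^{n+1}$ under a linear isomorphism. Its boundary is an ellipsoid, an elliptic paraboloid or one sheet of a two-sheeted hyperboloid. Let $q(x)$ be the quadratic form of $L$ evaluated at $(1,x)$, with $q>0$ on $\operatorname{int}Q$. The following formula is known in various forms [3, 7, 11, 18], and we include a proof in the appendix.

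**Lemma 4.2** *For a quadric region $Q$ and a proper split, $Q^\sigma$ is obtained from $Q$ by adding one conic quadratic inequality. For some $\kappa>0$, the polynomial $g:=q+\kappa(\delta^Tx-r_1)(\delta^Tx-r_2)$ is irreducible and vanishes on $\partial Q^\sigma\cap\operatorname{int}Q$.*

If a curved piece of $K$ lies on a quadric, then definiteness of the second fundamental form gives a quadric region $Q$ that agrees with $K$ near each point of the piece.

**Lemma 4.3** *If $K\in\mathcal P_N$ agrees with a quadric region $Q$ near a boundary point $x^0$, then $K\subseteq Q$.*

*Proof.* Suppose $x\in K$ and $q(x)<0$. Choose $e\in\operatorname{int}K$ near $x^0$ and a hyperplane $H_1$ through $x$, $x^0$ and $e$. Let $H_2$ be parallel and close to $H_1$.

Near $x^0$, the segments joining points of $\partial Q\cap H_1$ and $\partial Q\cap H_2$ with equal normals fill a set of dimension $n-1$. By Lemma 2.6 they lie in the new boundaries of both $Q^\sigma$ and $K^\sigma$. So Lemma 2.5(i) applies to $g$.

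However, $g=q$ on $H_1$. Thus $g(e)>0>g(x)$, although $e,x\in C$. This contradiction shows that $q\ge0$ on $K$. Finally, $Q$ is a connected component of $\{q\ge0\}$. $\square$

**Theorem 4.4** *Let $K\subseteq\mathbb R^n$, $n\ge3$, be regular and semialgebraic, and suppose $K\in\mathcal P_N$ for some $N$. Then $K$ is a quadric region or the sum of a polytope and a closed convex cone. In particular, $K$ is a quadric region if it has infinitely many extreme points, and a bounded $K$ is an ellipsoid or a polytope.*

*Proof.* By Proposition 3.1 all cells have rank $0$ or $n-1$. By (2) we may assume that rank $n-1$ occurs. By Proposition 4.1 and Lemma 4.3, each cell of rank $n-1$ gives a quadric region that contains $K$ and whose support function equals $h$ on that cell.

Fix one such region $Q$. The set $D_Q$ is connected, and $h\le h_Q$. Put $O:=\{w\in D_Q:h(w)<h_Q(w)\}$. If $O$ is empty, then $K$ contains $\nabla h_Q(D_Q)=\partial Q$, so $K=Q$.

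Suppose $O\ne\emptyset$. Since $O$ is open and not dense in $D_Q$, its frontier in $D_Q$ has dimension $n-1$. So there is a cell $U'$ for which $S:=(D_Q\setminus O)\cap\overline{O\cap U'}$ has dimension $n-1$.

At points of $S$, the convex function $h$ touches $h_Q$ from below. It is therefore differentiable there, with $\nabla h=\nabla h_Q$. Hence $Y:=\nabla h_Q(S)$ lies in the closure of $\nabla h(U')$. The fibres of $\nabla h_Q$ are rays, so $\dim Y\ge n-2\ge1$. Thus $U'$ has rank $n-1$ and gives a quadric region $Q'\ne Q$. By continuity, $Q$ and $Q'$ have a common supporting half-space at each point of $Y$.

Let $G$ and $G'$ be the symmetric matrices of the homogenizations of $q$ and $q'$. For $x\in Y$ we have $G'(1,x)=\kappa\, G(1,x)$, where $\kappa$ is a positive eigenvalue of $G^{-1}G'$. One value of $\kappa$ occurs on a subset of $Y$ of dimension at least $n-2$. Since $\partial Q$ contains no segment, the affine hull of that subset has dimension at least $n-1$.

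So $G'-\kappa G$ has rank at most one, and $q'-\kappa q$ does not change sign. Suppose it is non-negative. On the curved piece belonging to $Q'$ we have $q'=0$ and $q\ge0$, and hence $q=0$. This forces $Q=Q'$, a contradiction. The other sign is symmetric. $\square$

## 5 Intersection cuts for cones

Theorem 4.4 says nothing about cones. Here we use hyperbolicity to treat them.

**Theorem 5.1** *Let $K\subseteq\mathbb R^n$, $n\ge3$, be a regular semialgebraic cone in $\mathcal H_N$. Then $K$ is polyhedral or linearly isomorphic to $L^n$.*

For the rest of the section, $K$ satisfies these assumptions and is not polyhedral. Write $K=\widehat\Omega$ with $\Omega\subseteq\mathbb R^{n-1}$ compact. By Lemma 2.3, Proposition 3.1 and (2), the cells of $\Omega$ have rank $0$ or $n-2$, and rank $n-2$ occurs.

The boundary of the dual cone $K^*$ consists of the points $\alpha=(h(w),-w)$. Call $\alpha$ *curved* if $w$ lies in a cell of rank $n-2$. Near a curved $\alpha$, the hypersurface $\partial K^*$ is analytic, with second fundamental form of rank $n-2$.

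The face $K\cap\alpha^\perp$ is then a ray, spanned by a vector $x(\alpha)$, and $K^*\cap x(\alpha)^\perp$ is the ray of $\alpha$. Consequently
$$x(\alpha)+x'\in\operatorname{int}K\quad\text{for every }x'\in K\text{ outside the ray of }x(\alpha).\tag{5}$$

**Lemma 5.2** *The set $\Omega$ has no cell of rank $0$.*

*Proof.* Otherwise there is $0\neq b\in K$ such that $F:=K^*\cap b^\perp$ has dimension $n-1$. Take $\beta_0\ne0$ on the relative boundary of $F$ and a curved $\alpha_0$. Put $\delta:=\alpha_0-\beta_0$. Then $\delta^Tx(\alpha_0)<0<\delta^Tb$, so the split $(\delta,-1,1)$ is proper. Scale $b$ into $H_2$.

Let $W$ be a small connected neighbourhood of $\alpha_0$ in $\{\alpha\in\partial K^*:\alpha^Tb=\alpha_0^Tb\}$. For $\alpha\in W$ scale $x(\alpha)$ into $H_1$. The segments $(x(\alpha),b)$ form a connected immersed analytic hypersurface, which lies in $\operatorname{int}K$ by (5).

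By Lemma 2.6, such a segment lies in $\partial C$ if $\alpha-t\delta\in F$ for some $t$, and in $\operatorname{int}C$ otherwise. Evaluating at $b$ shows that only $t=1$ is possible.

The tangent space of $W$ at $\alpha_0$ is $x(\alpha_0)^\perp\cap b^\perp$, and it does not contain $\beta_0$. So the rays through the points $\alpha-\delta$ cover a neighbourhood of $\beta_0$ in $b^\perp$. Both alternatives therefore occur on non-empty open subsets of $W$. This contradicts Lemma 2.5(ii). $\square$

Thus almost every point of $\partial K^*$ is curved. Let $\alpha_1$ and $\alpha_2$ be curved and not proportional. Choose linear coordinates $(p,q,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ on the dual space in which $\alpha_1=(1,0,0)$ has tangent hyperplane $q=0$ and $\alpha_2=(0,1,0)$ has tangent hyperplane $p=0$. Near these points $\partial K^*$ is given by $q=pf_1(\xi/p)$ and $p=qf_2(\xi/q)$ respectively, where
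$$f_k(\xi)=\tfrac12\xi^TB_k\xi+c_k(\xi)+O(|\xi|^4),$$
the matrices $B_k$ are positive definite and the forms $c_k$ are cubic.

**Lemma 5.3** *If $B_1e=\kappa B_2e$ for some $\kappa\in\mathbb R$, then $c_1(e)=0$.*

*Proof.* We may assume $B_1=I$. Fix $a,b>0$ and take the proper split $(\delta,-1,1)$ with $\delta:=(a,-b,0)$. Let $P$ be as in $(\mathrm H_N)$.

The implicit function theorem gives an analytic map $\alpha(\xi)=(p(\xi),q(\xi),\xi)$ such that both $\alpha(\xi)$ and $\alpha(\xi)-\delta$ lie on $\partial K^*$, with
$$q(\xi)=af_1(\xi/a)+O(|\xi|^4),\qquad p(\xi)=a+bf_2(\xi/b)+O(|\xi|^4).$$
On $K$ we have $(2\alpha(\xi)-\delta)^Tx\ge|\delta^Tx|$. So $\mu(\xi):=(-1,\,2\alpha(\xi)-\delta)$ is non-negative on $\{1\}\times C$. It vanishes at $(1,x_1)$ and $(1,x_2)$, where $x_1\in H_1$ and $x_2\in H_2$ span the rays exposed by $\alpha(\xi)$ and $\alpha(\xi)-\delta$. By (5), the segment $(x_1,x_2)$ lies in $\Sigma$.

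Hence $P$ vanishes on the span of $(1,x_1)$ and $(1,x_2)$. The derivatives of $\alpha(\xi)$ are tangent to $\partial K^*$ at both $\alpha(\xi)$ and $\alpha(\xi)-\delta$. So this span is the common kernel of $\mu(\xi)$ and its $n-2$ partial derivatives, which are linearly independent. By analytic continuation, $P$ also vanishes on this kernel in $\mathbb C^{n+1}$ for small complex $\xi$.

The recession cone of $C$ is $K$, and $(1,1,0)\in\operatorname{int}K$ by (5). So $E:=(1,t_0,t_0,0)\in\Gamma$ for large $t_0$. We have $m(\xi):=\mu(\xi)^TE=m_0+O(|\xi|^2)$ with $m_0>0$.

Let $X$ be real, and suppose $\mu(\xi)^TX/m(\xi)$ has a small complex critical point with critical value $\tau$. Then $X-\tau E$ lies in the kernel above, so $P(X-\tau E)=0$. Hence *every such critical value is real*.

The numerator $\mu(\xi)^TX$ can be any real linear combination of $1$, $p$, $q$ and the $\xi_i$. For real $t$ and $y$ we choose
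$$\varphi_t:=(1+t)\,aq-\kappa b(p-a)-t^2y^T\xi=\tfrac12\xi^TB\xi+c(\xi)+\tfrac t2\xi^T\xi-t^2y^T\xi+O(|\xi|^4+|t||\xi|^3),$$
where $B:=I-\kappa B_2$ and $c:=c_1/a-\kappa c_2/b$.

Suppose $c$ does not vanish on $\ker B$. Let $w$ maximize $c$ on the unit sphere of $\ker B$, and put $\gamma:=c(w)>0$. If $\Pi$ is the orthogonal projection onto $\ker B$, then $\Pi\nabla c(w)=3\gamma w$. Take $y=y_0w$, with $y_0$ so negative that
$$\chi(\zeta):=\gamma\zeta^3+\tfrac12\zeta^2-y_0\zeta$$
has a non-real critical point $\zeta$. The value $\chi(\zeta)$ is not real, since $\chi(\zeta)-\chi(\bar\zeta)=-\frac\gamma2(\zeta-\bar\zeta)^3$.

Substitute $\xi=t(\eta+\eta')$, with $\eta$ in the complexified kernel of $B$ and $\eta'$ in its complexified range. Then $\varphi_t\nabla m/m=O(t^3)$. Divide the range and kernel components of the critical point equations of $\varphi_t/m$ by $t$ and $t^2$ respectively. They become
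$$B\eta'=O(t),\qquad\Pi\nabla c(\eta+\eta')+\eta-y=O(t),$$
with errors analytic in $(t,\eta,\eta')$.

At $t=0$ a solution is $\eta'=0$, $\eta=\zeta w$. The Jacobian there is block triangular. Its diagonal blocks are $B$ on the range and $I+\zeta\,\Pi\nabla^2c(w)$ on the kernel. The second block is invertible, because $\Pi\nabla^2c(w)$ is real symmetric on the kernel and $\zeta$ is not real.

So for small $t\ne0$ there is a critical point with $\eta'=O(t)$. Its critical value is $t^3\chi(\zeta)/m_0+O(t^4)$, which is not real. This contradiction shows that $c_1(e)/a=\kappa c_2(e)/b$. Since $a,b>0$ were arbitrary, $c_1(e)=0$. $\square$

We also need a fact about cubic forms.

**Lemma 5.4** *Let $c$ be a cubic form on $\mathbb R^\nu$ and $\phi(v):=c(v)/|v|^2$. Suppose $\nabla\phi(v)^Te=c(e)$ whenever $v,e$ are unit vectors and $e$ is an eigenvector of $\nabla^2\phi(v)$ for a simple eigenvalue. Then $|v|^2$ divides $c$.*

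*Proof.* This is trivial for $\nu=1$. For $\nu\ge2$ we must show that $c(v+ie)=0$ for all orthonormal $v,e$. Suppose not, and choose $z=v+ie$ that maximizes $|c(z)|$.

Write $c(\cdot,\cdot,\cdot)$ for the polarization of $c$, and put $F:=\{v,e\}^\perp$. Varying $z$ in the directions $f$ and $if$ gives $c(z,z,f)=0$ for all $f\in F$. Write $\exp(i\theta)z=v_\theta+ie_\theta$. Taking imaginary parts gives $c(v_\theta,e_\theta,f)=0$.

The Hessian $\nabla^2\phi(v_\theta)$ annihilates $v_\theta$, and on $v_\theta^\perp$ it equals $6c(v_\theta,\cdot,\cdot)-2c(v_\theta)I$. So $e_\theta$ is an eigenvector with eigenvalue $-2\operatorname{Re}(\exp(3i\theta)c(z))$. This eigenvalue is simple unless it is zero or
$$\det\big(c(v_\theta,e_\theta,e_\theta)I-c(v_\theta,\cdot,\cdot)|_F\big)=0.$$
The trigonometric polynomial $c(v_\theta,e_\theta,e_\theta)$ has degree three, with leading coefficient $-c(z)/8$. The entries of $c(v_\theta,\cdot,\cdot)|_F$ have degree at most one. So the determinant is not identically zero.

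For all but finitely many $\theta\in[0,2\pi]$, the hypothesis now gives
$$0=3c(v_\theta,v_\theta,e_\theta)-c(e_\theta)=\operatorname{Im}(\exp(3i\theta)c(z)).$$
This contradicts $c(z)\ne0$. $\square$

**Proof of Theorem 5.1** Fix a curved $\alpha_1=(1,0,0)$. Choose coordinates in which $K^*\subseteq\{q\ge0\}$ and $\partial K^*$ is locally $q=pf(\xi/p)$, with $f=\frac12|\xi|^2+c(\xi)+O(|\xi|^4)$.

For each $\xi$ we have $(p,1,\xi)\in K^*$ when $p$ is large. Since $K^*$ is pointed, $K^*\cap\{q=1\}$ is therefore the epigraph $p\ge g(\xi)$ of a finite convex function. Put $G(\xi):=g(\xi)-\frac12|\xi|^2$.

Suppose $\alpha_2=(g(\xi_0),1,\xi_0)$ is curved. The coordinates
$$\xi'=\xi-q\xi_0,\qquad q'=q,\qquad p'=p-q\,g(\xi_0)-\nabla g(\xi_0)^T\xi'$$
are as required for Lemma 5.3, with $B_2=\nabla^2g(\xi_0)$. Setting $p'=1$ and expanding $q=pf(\xi/p)$ gives $B_1=I$ and
$$c_1(\xi')=c(\xi')-\tfrac12|\xi'|^2\,\nabla G(\xi_0)^T\xi'.$$
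Hence
$$\nabla G(\xi_0)^Te=2c(e)\quad\text{for every unit eigenvector }e\text{ of }\nabla^2G(\xi_0).\tag{6}$$

Now put $\xi_0=v/t$ and $g(\xi_0)=\theta/t^2$, with $v$ near the unit sphere and $t>0$ small. The boundary equation near $\alpha_1$ becomes $\theta=\frac12|v|^2+tc(v)/\theta+O(t^2)$. Its solution is analytic in $(t,v)$ and gives $tG(v/t)=2\phi(v)+O(t)$, with $\phi$ as in Lemma 5.4. Therefore
$$\nabla G(v/t)\to2\nabla\phi(v),\qquad t^{-1}\nabla^2G(v/t)\to2\nabla^2\phi(v)\qquad(t\to0).$$
The rays of these points $\alpha_2$ approach the ray of $\alpha_1$, so the points are curved. Eigenvectors for simple eigenvalues depend continuously on the matrix. Thus (6) gives the hypothesis of Lemma 5.4, and $c(\xi)=\frac12|\xi|^2\,l^T\xi$ for some vector $l$.

By (6) and Lemma 5.2, $\nabla G=l$ almost everywhere. Since $G$ is locally Lipschitz, $G(\xi)=l^T\xi+l_0$. So $K^*$ is the closure of
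$$\{(p,q,\xi):\ q>0,\ \ (p-l^T\xi-l_0q)\,q\ge\tfrac12|\xi|^2\}.$$
This cone is linearly isomorphic to $L^n$, and hence so is $K$. $\square$

## 6 Characterization of the sets with conic cuts

**Theorem 6.1** *Let $K\subseteq\mathbb R^n$, $n\ge3$, be a closed convex semialgebraic set that has interior points and contains no line. The following are equivalent.*

*(i) $K$ is a polyhedron or a conic quadratic set.*

*(ii) For every proper split, $K^\sigma$ is obtained from $K$ by adding finitely many linear or conic quadratic inequalities.*

*(iii) For every proper split, $K^\sigma$ is the intersection of $K$ with a spectrahedron.*

*(iv) Every proper split has a hyperbolic cut.*

*Proof.* Assume (i). If $K$ is a polyhedron, then the closed set $K^\sigma$ is a polyhedron. A non-polyhedral regular conic quadratic set is a quadric region or an affine image of $L^n$. Lemma 4.2 covers the first case. The second is the result of [1]; see also [10]. So (i) implies (ii). The implications from (ii) to (iii) and from (iii) to (iv) are immediate.

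Assume (iv). By Lemma 2.3, $K\in\mathcal H_N\subseteq\mathcal P_N$ for some $N$. By Theorem 4.4 we may assume that $K=\operatorname{conv}V+R$, where $R=\operatorname{rec}K$ and $V$ is as in (2).

For $v\in V$, the tangent cone $T_v$ is regular and semialgebraic, and it is the limit of $j(K-v)$ as $j\to\infty$. By Lemma 2.2 and Theorem 5.1 it is polyhedral or isomorphic to $L^n$. We have $K=\bigcap_{v\in V}(v+T_v)$, so $K$ is a polyhedron if every $T_v$ is.

Suppose instead that $T_v\cong L^n$ for some $v$. We have $T_v=\operatorname{cone}(V-v)+R$, because a sum of closed convex cones within a pointed closed cone is closed. So all but finitely many extreme rays of $T_v$ lie in $R$. Since $n\ge3$ and $R$ is closed, this gives $R=T_v$. Hence $K=v+T_v$ is a conic quadratic set. $\square$

The failure can be seen with rational data and one integer variable.

**Corollary 6.2** *Let $K$ be as in Theorem 6.1, and suppose it is neither a polyhedron nor a conic quadratic set. Then the proper splits without a hyperbolic cut form a non-empty open set. There are a non-singular rational matrix $A$ and a rational vector $d$ such that $x_1\le0\vee x_1\ge1$ has no hyperbolic cut for $\{x:Ax-d\in K\}$.*

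*Proof.* The set is non-empty by Theorem 6.1 and open by Lemmas 2.2 and 2.3. Choose a rational split in it. Then choose rational affine coordinates whose first coordinate is $(\delta^Ty-r_1)/(r_2-r_1)$. $\square$

## 7 Products of Lorentz cones and semidefinite cones

For the cones commonly used in solvers, Lemma 2.7 gives an answer for each individual split. Let $K=K_1\times\dots\times K_s$, where each factor is $\mathbb R_+$, a Lorentz cone of dimension at least three, or a cone of real positive semidefinite matrices.

The *eigenvalues* of a block $(\tilde\delta,\delta_m)$ belonging to $L^m$ are $\delta_m\pm\|\tilde\delta\|$. For the other blocks they are the usual ones. A block is *indefinite* if it has eigenvalues of both signs. The *rank* of $\delta$ is the total number of non-zero eigenvalues.

**Theorem 7.1** *Let $\sigma$ be proper for $K$, with $r_1<0<r_2$.*

*(i) If no block of $\delta$ is indefinite, one additional linear inequality describes $K^\sigma$.*

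*(ii) If $\delta$ has an indefinite block and rank two, one additional conic quadratic inequality describes $K^\sigma$.*

*(iii) In all other cases, $K^\sigma$ is not of the form $\{x\in K:p_1(x)\ge0,\dots,p_k(x)\ge0\}$ for any polynomials $p_1,\dots,p_k$.*

*Proof.* (i) Write $x=x'+x''$, where $x'$ keeps the blocks on which $\delta$ has no negative eigenvalue and $x''$ keeps the others. As in Lemma 2.7(ii), the cut is $\delta^Tx'/r_2+\delta^Tx''/r_1\ge1$.

(ii) Only one block of $\delta$ is non-zero. For a Lorentz block, apply [1].

For a semidefinite block, a congruence makes $\delta^Tx$ depend only on the leading $2\times2$ submatrix $X'$ of that block $X$. Taking a Schur complement gives $X=G^TX'G+S$, where $G=(I\ \ *)$ and $S\succeq0$ has zero leading block. So any convex decomposition of $X'$ into semidefinite matrices lifts to one of $X$. The cut of [1] for $2\times2$ semidefinite matrices, which form a copy of $L^3$, therefore describes $K^\sigma$.

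(iii) Choose a positive and a negative eigenvalue in one block, and a third non-zero eigenvalue. Replacing $\sigma$ by $(-\delta,-r_2,-r_1)$ if necessary, we may assume the third is positive. Then $M_4$ is a retract of a face $F$ of $K$, and $\delta|_F$ is the pull-back of $2y+z_2$ by $\rho$. There are two cases.

- The three eigenvalues lie in one semidefinite block. After a congruence, take for $F$ the matrices supported on the leading $3\times3$ submatrix, with $\delta^Tx=2X_{12}+X_{33}$. Let $\rho$ delete $X_{13}$ and $X_{23}$.
- The third eigenvalue lies in another block. That factor has an extreme ray on which $\delta$ is positive. Take for $F$ the product of this ray with the indefinite Lorentz factor, or with a $2\times2$ face of the indefinite semidefinite factor on which $\delta$ is $2X_{12}$ after a congruence. In the Lorentz case, an automorphism makes that block of $\delta$ equal to $(2,0,\dots,0)$, and $\rho$ deletes the coordinates $3,\dots,m-1$.

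Since $F$ is a face, $K^\sigma\cap F=F^\sigma$. Hence a point $x\in M_4$ lies in the hull for $M_4$ if and only if $\iota(x)\in K^\sigma$. The non-zero polynomials among the $p_i\circ\iota$ would then contradict Lemma 2.7(ii). $\square$

## 8 Appendix: The remaining proofs

**Proof of Lemma 2.3** Assume $(\mathrm H_N)$. After a change of sign, $P$ is hyperbolic and its cone $\Lambda$ contains $\Gamma$. So the associated rigidly convex set $R$ contains $C$.

Let $x\in K\setminus C$ and $e\in\operatorname{int}C$. The segment $(e,x)$ contains a point $x'\in\Sigma$. If $x$ were in $R$, then $(1,x')$ would lie in $\Lambda$, contradicting $P(1,x')=0$. Hence $C=K\cap R$. The polynomials $D_E^jP(1,\cdot)$, $0\le j<N$, give $(\mathrm P_N)$.

Now let $K$ be semialgebraic. The set $\{(\sigma,x):x\in K^\sigma\}$ is given by a Boolean combination of sign conditions on finitely many polynomials $g_j(\sigma,x)$. Let $N$ exceed the sum of their degrees. For fixed $\sigma$, the boundary $\partial C$ is covered by the zero sets of those $g_j(\sigma,\cdot)$ that are not identically zero.

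Suppose $C=K\cap R$, where $R$ comes from a hyperbolic form $P'$. Then $P'(1,\cdot)$ vanishes on $\Sigma$. Let $p$ be the product of its distinct irreducible factors $f$ with $\dim(Z(f)\cap\Sigma)=n-1$. Since $\Sigma$ is empty or has pure dimension $n-1$, the polynomial $p$ vanishes on $\Sigma$.

Each such $f$ divides a non-zero $g_j(\sigma,\cdot)$, so $\deg p\le N$. The homogenization of $p$ divides $P'$. Multiplying it by a power of $x_0$ gives the form required in $(\mathrm H_N)$. $\square$

**Proof of Lemma 4.2** Let $\langle\cdot,\cdot\rangle$ be the bilinear form of signature $(1,n)$ belonging to $L$. Let $\ell_1=\langle e_1,\cdot\rangle$ and $\ell_2=\langle e_2,\cdot\rangle$ be positive multiples of $r_1x_0-\delta^Tx$ and $\delta^Tx-r_2x_0$.

Both take both signs on $L$, so we may scale them to have $\langle e_k,e_k\rangle=-1$. The difference $\ell_1-\ell_2$ also takes both signs on $L$. So $v:=e_1-e_2$ satisfies $\langle v,v\rangle=-2\gamma$ with $\gamma>0$. Define
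$$T_1X:=X+\frac{\ell_1(X)}\gamma v,\qquad T_2X:=X-\frac{\ell_2(X)}\gamma v.$$
The map $T_k$ projects onto $\ker\ell_k$ along $v$. The reflection in $v^\perp$ preserves $L$ and exchanges $T_1X$ and $T_2X$. Moreover,
$$\langle T_kX,T_kX\rangle=\langle X,X\rangle-\tfrac2\gamma\,\ell_1(X)\ell_2(X).\tag{7}$$

We claim that $Q^\sigma=\{x\in Q:T_1(1,x)\in L\}$. Put $X=(1,x)$. On $\operatorname{int}Q\cap\{\delta^Tx\le r_1\}$ the value (7) is positive, and $T_1X=X$ on $H_1$. By connectedness, $T_1X\in L$ on this whole set. The other side is symmetric, so the inequality is valid.

Conversely, suppose $r_1<\delta^Tx<r_2$ and $T_1X\in L$. Then $\ell_1(X),\ell_2(X)<0$, so $X$ lies between the points $T_1X$ and $T_2X$ of $L$. Since
$$\ell_2(T_1X)=\ell_1(T_2X)=\ell_1(X)+\ell_2(X)<0,$$
both points have $x_0>0$. So they are positive multiples of points of $\{1\}\times(Q\cap H_1)$ and $\{1\}\times(Q\cap H_2)$. Hence $x\in Q^\sigma$.

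The polynomial $g$ is (7) evaluated at $X=(1,x)$, and it vanishes on the new boundary by the claim. The form (7) has rank $n\ge3$, so $g$ is irreducible. $\square$
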